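\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\wid}{wid}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{{\boldsymbol\alpha}}
\newcommand{\bc}{{\boldsymbol c}}

\begin{document}
\title{The Computational Cost of Tuning Regularized Multivariate Functional Principal Component Analysis for Gaussian Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularized multivariate functional principal component analysis (ReMFPCA) gives each of $p$ functional variables its own smoothing parameter, and a grid search over these parameters takes time exponential in $p$. We study how much of this cost is necessary. The data are Gaussian curves represented by $d$ basis coefficients. The quadratic penalties are arbitrary, and so is the covariance, provided its leading eigenvalues are separated. Let $\rho$ be the risk of the best parameter vector, enlarged by an explicit selection term. For a fixed number of components and a fixed eigenvalue gap, we give a tuning rule that attains risk $O(\rho)$ in time $(nd)^{O(1+p\rho^2)}$ from $3n$ observations. Tuning therefore takes polynomial time when $\rho=O(p^{-1/2})$. Under the planted clique conjecture the exponent $1/2$ is sharp: no polynomial-time estimator is uniformly consistent over instances with $\rho\le p^{-1/2+\varepsilon}$ and gap at least $p^{-\varepsilon}$. An unconditional bound for low-degree polynomials matches the exponent $p\rho^2$. The main tool is a two-sided formula for the risk of optimally tuned ReMFPCA, which needs no smoothness assumption.
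\end{abstract}

\section{Introduction}
Many studies record several curves on each subject, for instance one for each electrode, sensor or biomarker. Multivariate functional principal component analysis (MFPCA) summarizes such data by a few joint modes of variation \citep{ramsay,happ}. When the curves are noisy or numerous, the sample principal components (PCs) can be far from their targets.

For a single variable, \citet{rice} and \citet{silverman} reduce this error with a roughness penalty, and \citet{qi} give convergence rates for Silverman's estimator. \citet{haghbin} introduce ReMFPCA, which penalizes $p$ variables with a vector $\ba=(\alpha_1,\ldots,\alpha_p)$ of smoothing parameters. They prove existence of the estimator and its consistency as $\ba\to0$. They identify the cost of choosing $\ba$ as a limitation of the method and ask for more efficient ways to do it.

Several works bear on this question. \citet{huang} and \citet{zhao} derive fast cross-validation criteria by holding the PC scores fixed; to our knowledge these have no risk guarantee. \citet{hu} analyze variance thresholding for many functional variables under sparsity and decay conditions. In regression, the statistical cost of tuning is known to be small for one penalty \citep{kneip,bellec} and for several \citep{feng}. None of these results says whether the best $\ba$ can be matched without searching a $p$-dimensional set.

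We show that the answer depends on how the best achievable risk compares with $p^{-1/2}$. For Gaussian data with separated leading eigenvalues we prove three things.
\begin{enumerate}
\item The risk of optimally tuned ReMFPCA equals, up to constants and a term $\log(nd)/n$, the minimum of an explicit criterion, capped at one. Given one scalar per component, this criterion is additive over the variables (Theorem~\ref{thm:risk}).
\item The optimal risk can be attained, up to constants and a selection term, in time $(nd)^{O(1+p\rho^2)}$, where $\rho$ is the sum of the two (Theorem~\ref{thm:main}). This holds for each covariance separately, with no smoothness, sparsity or spiked structure.
\item Under the planted clique conjecture, polynomial time does not suffice at $\rho=p^{-1/2+\varepsilon}$ with gap $p^{-\varepsilon}$. Under its hypergraph versions the same holds for one component in white noise, with $n$ of order $p^h$ for any integer $h\ge2$ (Theorem~\ref{thm:pc}). In the latter model, polynomials of degree below a constant times $p\rho^2$ can fail to detect the component (Theorem~\ref{thm:ld}).
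\end{enumerate}

The closest computational results concern sparse PCA. \citet{berthet}, \citet{gao} and \citet{brennan} derive its hardness from planted clique, and \citet{wlp} treat path and tree sparsity in the spiked model. \citet{ding} recover a $k$-sparse spike of constant strength in time roughly $\exp(k^2/n)$ and give matching low-degree evidence. For general covariances there are convex relaxations \citep{vu}, truncated power iterations \citep{yuan,kumar}, and their combination \citep{wll}, whose two-stage plan we follow. These results do not give the second statement above. A risk of $\rho$ corresponds to about $n\rho$ coordinates of unit variance, or many more of small variance, so they suggest an exponent of at least $n\rho^2$. We replace $n$ by the number $p$ of tuning parameters. We also compare with the actual risk of ReMFPCA, which requires a lower bound on that risk for every $\ba$.

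Section~\ref{sec:not} fixes the notation, and Section~\ref{sec:re} states the tuning problem. Section~\ref{sec:risk} gives the risk formula. The tuning rule and its guarantee are in Section~\ref{sec:alg}, and the lower bounds are in Section~\ref{sec:low}. Section~\ref{sec:con} discusses the scope of the results. All proofs are in the appendix.

\section{Preliminary Notations}\label{sec:not}
As in the implementation of \citet{haghbin}, variable $j$ is represented in a space $H_j$ of finite dimension $d_j$. We put $\mathbb H=H_1\times\cdots\times H_p$ and $d=\sum_jd_j$. The domains and dimensions may differ between variables, and $d$ may be much larger than the sample size.

The roughness of $x\in H_j$ is $\langle x,Q_jx\rangle$, where $Q_j$ is a known positive semidefinite operator. The usual choice is $\int(x'')^2$, whose null space has dimension two. We use an orthonormal eigenbasis of $Q_j$, ordered so that its eigenvalues satisfy $q_{j1}\le\cdots\le q_{jd_j}$, and identify $\mathbb H$ with $\mathbb R^d$. For $\ba\in[0,\infty)^p$ let
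\[
M_\ba=\bigl(I+\diag(\alpha_1Q_1,\ldots,\alpha_pQ_p)\bigr)^{-1}=\diag(m_1,\ldots,m_d).
\]
This is the square of the half-smoothing operator.

For a set $A$ of coordinates, $P_A$ is the projection onto $A$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and matrices carry the trace inner product. The letter $C$ denotes an absolute constant that may change from line to line. Running times count arithmetic operations on real numbers and draws from standard distributions.

\section{Regularized Multivariate Functional PCA}\label{sec:re}
We estimate the first $r$ PCs, with $r<\min(n,d)$ and $n\ge3$, under two assumptions.
\begin{itemize}
\item[A1.] The observations are independent $N(0,\Sigma)$ elements of $\mathbb H$. The eigenvalues of $\Sigma$ are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenvectors $\psi_1,\psi_2,\ldots$.
\item[A2.] $\lambda_1\le1$, and $\lambda_i-\lambda_{i+1}\ge\gamma>0$ for $i\le r$.
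\end{itemize}
The covariance $\Sigma$ includes measurement error; white noise leaves its eigenvectors unchanged. An unknown mean can be removed by orthogonal contrasts at the cost of one observation. The bound $\lambda_1\le1$ fixes the units, and Corollary~\ref{cor:adapt} removes the need to know them.

We write $a\lesssim b$ if $a\le C_r\gamma^{-C}b$, where $C_r$ depends only on $r$, and we put $L=\log(nd)$.

Let $Y$ be an $n\times d$ data matrix and $\widehat\Sigma=Y^\top Y/n$. The ReMFPCA estimates $\hat\psi_1^{[\ba]},\ldots,\hat\psi_r^{[\ba]}$ are the eigenvectors of $M_\ba\widehat\Sigma$ for its $r$ largest eigenvalues, in decreasing order. Their risk is
\[
R_n(\ba)=\E\sum_{i=1}^r\sin^2\angle\bigl(\hat\psi_i^{[\ba]},\psi_i\bigr).
\]

Our tuning rule uses three batches of $n$ observations. It competes with an oracle that knows $\Sigma$ when choosing $\ba$ and fits to all $3n$ observations. Define
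\begin{equation}\label{eq:rho}
R^*=\inf_\ba R_{3n}(\ba),\qquad \rho=R^*+\frac Ln\min\{p,\ nR^*+L\}.
\end{equation}
The second term of $\rho$ is the allowance for selection. We have $\rho\le2R^*$ when $R^*\ge pL/n$, and $\rho\le(1+L)(R^*+L/n)$ for every $p$.

\section{Risk of the Regularized Formulation}\label{sec:risk}
The function $R_n$ couples all $p$ parameters through an eigenvalue problem. Its minimum is nevertheless described by a much simpler function. For $\bc\in\mathcal C=[1,1+\gamma/8]^r$ let
\begin{equation}\label{eq:F}
F_n(\ba,\bc)=\sum_{i=1}^r\|(c_iM_\ba-I)\psi_i\|^2+\frac1n\tr(M_\ba^2\Sigma).
\end{equation}
The scalars $c_i$ reflect the fact that uniform shrinkage does not change a direction. For fixed $\bc$, the criterion is a sum of $p$ terms, and the $j$th term involves only $\alpha_j$.

\begin{theorem}\label{thm:risk}
Assume A1 and A2, and let $\ba\in[0,\infty)^p$.
\begin{itemize}
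\item[(i)] For every $\bc\in\mathcal C$, $\ R_n(\ba)\lesssim F_n(\ba,\bc)+L/n$.
\item[(ii)] There are $t\in(0,1]$ and $\bc\in\mathcal C$ with $\ \min\{1,F_n(t\ba,\bc)\}\lesssim R_n(\ba)+L/n$.
\end{itemize}
Hence $\inf_\ba R_n(\ba)+L/n$ and $\min\{1,\inf_{\ba,\bc}F_n(\ba,\bc)\}+L/n$ agree up to a factor $C_r\gamma^{-C}$.
\end{theorem}

At $\ba=0$ the theorem gives the familiar rate $\tr(\Sigma)/n$ \citep[compare][]{kl}. For general $\ba$ it allows $\tr(M_\ba\Sigma)$ to exceed $n$. The half-smoothed sample covariance is then far from its mean in operator norm, and the usual perturbation argument does not apply.

As an illustration, let $\Sigma=\Sigma_0+\sigma^2I$ with $\Sigma_0\succeq0$, and let $q_{jk}\ge(k-2)_+^4$. Let $a_j$ be the total roughness of $\psi_1,\ldots,\psi_r$ in variable $j$. With all $c_i=1$, that variable contributes at most $\alpha_ja_j$ to the first sum in \eqref{eq:F}. Its white noise contributes at most $\sigma^2(2+C\alpha_j^{-1/4})/n$ to the trace term. Therefore
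\[
R^*\lesssim\Bigl(\frac{\sigma^2}{n}\Bigr)^{4/5}\sum_{j=1}^pa_j^{1/5}+\frac{p\sigma^2+\tr\Sigma_0+L}{n}.
\]

\section{Implementation Strategy}\label{sec:alg}
By Theorem~\ref{thm:risk}, tuning is easy once we have pilot estimates of the $\psi_i$ that are as accurate as the oracle. Unsmoothed PCA may be inconsistent, so the difficulty is to find such estimates without knowing $\ba$.

The idea is to give every variable an equal share, of order $n/p$, of a variance budget. Ordinary PCA tolerates the noise within this budget. The oracle spends about $n\rho$ in total, so at most about $p\rho$ variables need more than their share. A convex relaxation handles these exceptional variables in groups of size $\ell$, and $\ell\approx p\rho^2$ turns out to be enough.

\subsection{The Tuning Rule}
The rule has an integer depth $\ell\in\{0,\ldots,p\}$. It uses two constants $\tau\in(0,1)$ and $\Lambda>0$, which depend only on $r$ and $\gamma$ and are fixed in the appendix.

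\paragraph{Step 1: costs.} From the first batch compute $s_k=2\widehat\Sigma_{kk}+1/d$, and put $s(A)=\sum_{k\in A}s_k$. A \emph{truncation} is a set $A=A_1\cup\cdots\cup A_p$, where $A_j$ is a possibly empty initial segment of the coordinates of variable $j$. Its cost is
\[
w(A)=\sum_{j=1}^p\bigl[s(A_j)+L\min\{1,s(A_j)\}\bigr].
\]
Let $B$ be the largest truncation with $w(B_j)\le\tau n/p$ for all $j$. Let $\mathcal A_\ell$ be the family of nonempty truncations that meet at most $\ell$ variables and cost at most $n$.

\paragraph{Step 2: relaxation.} In Steps 2 and 3, $\widehat\Sigma$ is computed from the second batch. Let $\mathcal K$ be the set of matrices $X$ with $0\preceq X\preceq I$ and $\tr X\le r$ that admit a decomposition
\begin{equation}\label{eq:K}
P_{B^c}XP_{B^c}=\sum_{S,T\in\mathcal A_\ell}X^{ST},\qquad
\sum_{S,T\in\mathcal A_\ell}\sqrt{\frac{w(S)+w(T)}{n}}\,\|X^{ST}\|_*\le\tau,
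\end{equation}
with $X^{ST}=P_SX^{ST}P_T$. Find $\widehat X\in\mathcal K$ that maximizes $\langle\widehat\Sigma,X\rangle$ to within $\tau$. Let the columns of $\widetilde V$ be its $r$ leading orthonormal eigenvectors.

\paragraph{Step 3: refinement.} For a $d\times r$ matrix $U$, choose a truncation $A$ that minimizes
\begin{equation}\label{eq:trunc}
\|(I-P_A)U\|_F^2+\Lambda w(A)/n.
\end{equation}
This can be done one variable at a time. Let $\mathcal T(U)$ be an orthonormal basis of the column space of $P_AU$, completed arbitrarily if its rank is below $r$. Start from $V=\mathcal T(\widetilde V)$ and apply $V\leftarrow\mathcal T(\widehat\Sigma V)$ a total of $\lceil4\gamma^{-1}\log n\rceil$ times. The pilot estimates $v_1,\ldots,v_r$ are the leading unit eigenvectors of $VV^\top\widehat\Sigma VV^\top$.

\paragraph{Step 4: selection.} Let $(\hat\ba,\hat\bc)$ minimize
\[
\widehat F(\ba,\bc)=\sum_{i=1}^r\|(c_iM_\ba-I)v_i\|^2+\frac1n\sum_{k=1}^ds_km_k^2 .
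\]
Here each $c_i$ ranges over a grid of mesh $n^{-1/2}$ in $[1,1+\gamma/8]$. Each $\alpha_j$ ranges over $0$ and the numbers $(nd/l-1)/q_{jk}$ with $q_{jk}>0$ and $l=1,\ldots,nd$. For each $\bc$ this takes $p$ one-dimensional searches. Finally, fit ReMFPCA with parameter $\hat\ba$ to the third batch.

\medskip
The constraint \eqref{eq:K} is a weighted form of the atomic norm of \citet{richard}, imposed only outside $B$. We have $|\mathcal A_\ell|\le(d+1)^\ell$. After deleting the coordinates that are forced to vanish, Step 2 is a bounded, strictly feasible semidefinite program in $d^{O(\ell+1)}$ variables. The whole rule therefore takes time at most $(nd/\gamma)^{C(\ell+r)}$. For $\ell=0$, Step 2 is ordinary PCA on the coordinates in $B$.

\subsection{Oracle Inequality}
\begin{theorem}\label{thm:main}
Assume A1 and A2, and define $\rho$ by \eqref{eq:rho}. There is a constant $K=C_r\gamma^{-C}$ such that the rule of depth $\ell$ satisfies
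\[
\E\sum_{i=1}^r\sin^2\angle\bigl(\hat\psi_i^{[\hat\ba]},\psi_i\bigr)\le K\rho
\qquad\text{whenever}\qquad \ell\ge\min\{p,\ Kp\rho^2\}.
\]
The same bound holds for $\ell=0$ whenever $Kp\rho\le1$.
\end{theorem}

For fixed $r$ and $\gamma$ there are three regimes. If $\rho\le1/(Kp)$, eigendecompositions, power iterations and one-dimensional searches suffice. If $\rho=O(p^{-1/2})$, a constant depth suffices and the time is polynomial. In general, time $(nd)^{O(1+p\rho^2)}$ suffices. The choice $\ell=p$ always works, so there is no statistical obstacle to attaining $\rho$.

\begin{corollary}\label{cor:adapt}
Replace A2 by $\lambda_i-\lambda_{i+1}\ge\gamma\lambda_1>0$ for $i\le r$. With a fourth batch of $n$ observations, the conclusions of Theorem~\ref{thm:main} hold for a rule that knows neither $\lambda_1$ nor $\gamma$ and takes time at most $(nd)^{C(\ell+r)}$.
\end{corollary}

\section{Computational Limits}\label{sec:low}
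In this section $r=1$, and each $Q_j$ is any penalty with a two-dimensional null space. The reason for hardness is that a very large $\alpha_j$ removes all penalized coordinates of variable $j$, so the oracle can select variables.

\subsection{Polynomial Time}
For an integer $h\ge1$ we use the following hypothesis.
\begin{itemize}
\item[PC$_h$.] Consider the random $2h$-uniform hypergraph on $N$ vertices with edge probability $1/2$. Under the alternative, a clique is planted on $\lfloor N^{1/2-\delta}\rfloor$ uniformly chosen vertices. For every $\delta\in(0,1/2)$ and every randomized polynomial-time test, the sum of the two error probabilities has lower limit at least one as $N\to\infty$.
\end{itemize}
PC$_1$ is the planted clique conjecture \citep[see][]{brennan}. For the hypergraph versions see \citet{zhang} and \citet{luo}.

\begin{theorem}\label{thm:pc}
Fix $h\ge1$ and $\varepsilon>0$, and assume PC$_h$. Let $n=\lfloor p^h/4\rfloor$ and $d_j=p^{h-1}+2$. There are families $\mathcal F_p$ of covariances with the following properties.
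\begin{itemize}
\item[(i)] For large $p$, every $\Sigma\in\mathcal F_p$ satisfies A2 with $\gamma=p^{-\varepsilon}$ and has $\rho\le p^{-1/2+\varepsilon}$.
\item[(ii)] Every randomized polynomial-time estimator $\hat v$ based on $3n$ observations satisfies $\sup_{\Sigma\in\mathcal F_p}\E\sin^2\angle(\hat v,\psi_1)\to1$ as $p\to\infty$.
\item[(iii)] If $h\ge2$, every $\Sigma\in\mathcal F_p$ has the form $(I+\theta\psi_1\psi_1^\top)/2$.
\end{itemize}
\end{theorem}

Part (ii) covers ReMFPCA with any polynomial-time tuning rule. In contrast, the constant in Theorem~\ref{thm:main} is polynomial in $1/\gamma$. At gap $p^{-\varepsilon}$, the rule of depth one is therefore consistent when $\rho\le p^{-1/2-C\varepsilon}$. In this sense the exponent $1/2$ is sharp.

\subsection{Beyond Polynomial Time}
A planted clique can be found in quasi-polynomial time, so it cannot explain an exponent $p\rho^2$ that grows like a power of $p$. For this range we extend the low-degree bound of \citet{ding} to functional variables.

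Let $p\ge2$, $1\le k\le p$ and $b\ge p^2$ be integers, and put $d_j=b+2$ and $n=pb$. Draw a unit vector $\psi$ by choosing $k$ variables uniformly and placing independent signs $\pm(kb)^{-1/2}$ on their penalized coordinates. Let $\mathbb P$ be the law of $4n$ observations with covariance $(I+\psi\psi^\top/5)/2$, averaged over $\psi$. Let $\mathbb Q$ be their law under covariance $I/2$.

\begin{theorem}\label{thm:ld}
Every covariance in this mixture satisfies A2 with $\gamma=1/10$ and has $\rho\le Ck/p$. Every polynomial $f$ in the data of degree at most $2p(k/p)^2$ satisfies
\[
|\E_{\mathbb P}f-\E_{\mathbb Q}f|\le(\operatorname{Var}_{\mathbb Q}f)^{1/2}.
\]
\end{theorem}

A consistent estimator based on $3n$ observations would distinguish $\mathbb P$ from $\mathbb Q$ through the variance it explains in the other $n$. Theorem~\ref{thm:ld} is thus evidence that the exponent in Theorem~\ref{thm:main} is optimal up to logarithms. It is a statement about polynomials only, and not a lower bound for all algorithms.

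\section{Conclusion}\label{sec:con}
For Gaussian data with separated leading eigenvalues, the $p$ smoothing parameters of ReMFPCA can be tuned at a cost whose exponent is $p\rho^2$ instead of $p$. The more accurate the best fit is, the cheaper it is to match. Under the planted clique conjecture, the range of polynomial-time tuning ends at risk $p^{-1/2}$, in the sense described after Theorem~\ref{thm:pc}.

The comparison with the oracle is up to constants and uses sample splitting. It is informative when $\tr(\Sigma)/\lambda_1$ is large, as with many variables or heavy noise. When this ratio is bounded, unsmoothed MFPCA already has risk $O(1/n)$. We have not optimized the constants or studied the rule numerically. Sharp constants, non-Gaussian curves and subject-specific sampling times are not covered.

\appendix
\section*{Appendix}
\section{Proofs}
In this appendix $O(a)$ is a scalar, vector or matrix of norm $\lesssim a$. A quantity is \emph{small} if it is at most $\gamma^{C}/C_r$ for suitable constants. An event has \emph{high probability} if it fails with probability $\lesssim1/n$. The loss is at most $r$, so such failures add $O(1/n)$ to any risk. All upper bounds are trivial unless $L/n$ is small, which we assume when proving them.

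Write $Y=G\Sigma^{1/2}$, where $G$ has independent standard normal entries. For a bounded set $U$ containing $0$, let $\rad U=\sup_{u\in U}\|u\|$ and $\wid U=\E\sup_{u\in U}\langle g,u\rangle$, with $g$ standard normal. We use the following standard facts \citep[Chapters 4--8]{vershynin}.
\begin{itemize}
\item[(G1)] An $a$-Lipschitz function $f$ of a standard normal vector satisfies $\Pr(|f-\E f|>at)\le2e^{-t^2/2}$, $\operatorname{Var}f\le a^2$, and $(\E|f-\E f|^q)^{1/q}\le Ca\sqrt q$ for $q\ge1$.
\item[(G2)] Chevet's inequality: $\E\sup_{u\in U,v\in V}u^\top Gv\le C(\rad U\wid V+\rad V\wid U)$. Also, an $n\times k$ standard normal matrix has expected norm at most $\sqrt n+\sqrt k$.
\item[(G3)] For fixed $H\succeq0$, with probability at least $1-2e^{-n}$,
\[
\|GHG^\top-\tr(H)I\|\le C_0\bigl(\sqrt n\|H\|_F+n\|H\|\bigr).
\]
This is Bernstein's inequality applied on a $1/4$-net of the unit sphere of $\mathbb R^n$. Since $\Sigma\preceq I$, it gives, for fixed $D\succeq0$,
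\[
\|YDY^\top-\tr(D\Sigma)I\|\le C_0\bigl(\sqrt{n\tr(D^2\Sigma)}+n\|D\|\bigr).
\]
\end{itemize}
By (G1), $\|Ya\|\le2\sqrt n\|a\|$ with high probability for each fixed vector $a$.

\subsection{The Risk Formula}
Write $M=M_\ba$. When an index $i\le r$ is fixed, write $\psi=\psi_i$, $\lambda=\lambda_i$, $\xi=Y\psi$ and $Z=Y-\xi\psi^\top$. The matrix $Z$ is independent of $\xi$, and its rows have covariance $\Sigma_\perp=\Sigma-\lambda\psi\psi^\top$. With high probability, $\|\xi\|^2/n=\lambda+O(\sqrt{L/n})\in[\gamma/2,2]$.

\begin{proof}[Proof of Theorem~\ref{thm:risk}(i)]
Put $\eta^2=F_n(\ba,\bc)+L/n$, which we may assume small. All bounds below hold with high probability. We work with the $n\times n$ matrix
\[
W=YMY^\top/n-\kappa I,\qquad\kappa=\tr(M\Sigma)/n.
\]
If $\hat u_i$ is its $i$th unit eigenvector, then $\hat\psi_i^{[\ba]}$ is proportional to $MY^\top\hat u_i$.

\emph{The lower eigenvalues.} Let $H=\Sigma^{1/2}M\Sigma^{1/2}$. Then $H\preceq\Sigma$ and $\|H\|_F^2\le n\eta^2$. Put $\delta=\gamma/(8C_0)$ and split $H=H_1+H_2+H_3$ spectrally. Here $H_1$ carries the $r$ largest eigenvalues and $H_2$ carries the remaining ones above $\delta$. The matrix $H_2$ has norm at most $\lambda_{r+1}$ and rank at most $n\eta^2/\delta^2$. By (G1)--(G3),
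\[
\|GH_2G^\top\|/n\le\lambda_{r+1}+O(\eta),\qquad\|GH_3G^\top\|/n\le\kappa+C_0(\eta+\delta).
\]
Since $GH_1G^\top$ has rank at most $r$, the $(r+1)$st eigenvalue of $W$ is at most $\lambda_{r+1}+\gamma/4$.

\emph{Approximate eigenvectors.} Fix $i$ and let $u=\xi/\|\xi\|$, $z=Z^\top u$ and $Z'=(I-uu^\top)Z$. Given $\xi$, the vector $z\sim N(0,\Sigma_\perp)$ is independent of $Z'$. Put $y=Y^\top u=\|\xi\|\psi+z$. By (G1),
\[
e:=My-\|\xi\|\psi/c_i=\|\xi\|(M-c_i^{-1}I)\psi+Mz=O(\sqrt n\,\eta).
\]
As $Y=uy^\top+Z'$ and $Z'\psi=0$, we have $YMY^\top u=(y^\top My)u+Z'e$. By independence, $\|Z'e\|\le2\sqrt n\|e\|$.

Next, $\psi^\top M\psi=1/c_i+O(\eta)$ and $\psi^\top Mz=O(\sqrt L)$. The variable $z^\top Mz$ has mean $n\kappa+O(1)$ and variance at most $2n\eta^2$, so it equals $n\kappa+O(n\eta)$ by Chebyshev's inequality. Hence $y^\top My/n=\lambda_i/c_i+\kappa+O(\eta)$, and
\begin{equation}\label{eq:res}
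Wu=(\lambda_i/c_i)u+O(\eta).
\end{equation}

\emph{Conclusion.} We have $|\lambda_i/c_i-\lambda_i|\le\gamma/8$. By \eqref{eq:res}, $W$ has an eigenvalue within $\gamma/4$ of each of $\lambda_1,\ldots,\lambda_r$. These eigenvalues are distinct and exceed $\lambda_{r+1}+\gamma/4$, so they are the $r$ largest, in order. Every eigenvalue other than the $i$th is at distance at least $\gamma/2$ from $\lambda_i/c_i$. Thus \eqref{eq:res} gives $\hat u_i=u+O(\eta)$ after a choice of sign. By (G3), $\|YM\|\le C\sqrt n$. It follows that $MY^\top\hat u_i=\|\xi\|\psi/c_i+O(\sqrt n\,\eta)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:risk}(ii)]
Put $\eta^2=R_n(\ba)+L/n$, which we may assume small. By Markov's inequality, the loss is at most $4\eta^2$ with probability at least $3/4$. We fix an outcome in this event that also lies in the high-probability events used below, for all $i\le r$.

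We split the coordinates into a head and a tail, as is done for ridge regression by \citet{tsigler}. Order all coordinates by decreasing $m_k$, and let $b\ge1$ be a large absolute constant. Let $P$ project onto the shortest initial stretch with $\tr(P\Sigma)\ge bn$, and let $\mu$ be the least $m_k$ in it. If there is no such stretch, take $P=I$ and $\mu=0$. Put
\[
P^\perp=I-P,\qquad\bar M=\mu P+P^\perp M,\qquad\nu^2=\tr(\bar M^2\Sigma).
\]
Then $\bar M\preceq M$, $\|\bar M\|\le\mu$ and $\nu^2\ge bn\mu^2$. Since $\tr(P\Sigma)\le bn+1$, (G3) gives $\|YP\|\le C\sqrt n$.

Fix $i$. Let $v$ be $\hat\psi_i^{[\ba]}$, normalized and signed so that $\|v\|=1$ and $\|v-\psi\|\le3\eta$. Its eigenvalue $\hat\lambda$ is positive almost surely. With $x=Yv/(n\hat\lambda)$ we have $v=MY^\top x$.

\emph{The vector $x$ is short.} Let $D=\bar MM^{-1}$, a contraction, and let $J$ project onto the orthogonal complement of $D\psi$. Then
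\[
\|J\bar MY^\top x\|=\|JD(v-\psi)\|\le3\eta.
\]
We have $\tr(\bar MJ\bar M\Sigma)\ge\nu^2-\mu^2$ and $(\bar MJ\bar M)^2\preceq\mu^2\bar M^2$. So (G3), applied to $\bar MJ\bar M$, gives
\[
\|J\bar MY^\top x\|^2\ge\bigl(\nu^2-\mu^2-C_0\sqrt n\,\mu\nu-C_0n\mu^2\bigr)\|x\|^2\ge\nu^2\|x\|^2/2
\]
when $b$ is large. Therefore
\begin{equation}\label{eq:short}
\sqrt n\,\mu\|x\|\le\nu\|x\|\le5\eta.
\end{equation}

\emph{The tail of $\psi$ is short.} By \eqref{eq:short},
\[
\langle P^\perp\psi,v\rangle=\langle YMP^\perp\psi,x\rangle\le2\sqrt n\,\mu\|P^\perp\psi\|\|x\|\le10\eta\|P^\perp\psi\|.
\]
The left side is at least $\|P^\perp\psi\|^2-3\eta\|P^\perp\psi\|$. Hence $\|P^\perp\psi\|\le13\eta$.

\emph{The vector $x$ is nearly parallel to $\xi$.} By (G3) and \eqref{eq:short},
\[
YP^\perp v=YP^\perp MY^\top x=\tr(P^\perp M\Sigma)\,x+O(\sqrt n\,\eta).
\]
Also $YPv=\xi+YP(v-\psi)-YP^\perp\psi=\xi+O(\sqrt n\,\eta)$. Adding these gives
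\[
\bigl(n\hat\lambda-\tr(P^\perp M\Sigma)\bigr)x=\xi+f,\qquad f=O(\sqrt n\,\eta).
\]
Since $\eta$ is small, $\|f\|\le\|\xi\|/2$. Thus $x=c(\xi+f)/\|\xi\|^2$ for some real $c\ne0$, and \eqref{eq:short} yields
\begin{equation}\label{eq:tail}
c^2\tr(P^\perp M^2\Sigma)/n\le c^2\nu^2/n\lesssim\eta^2.
\end{equation}

\emph{Bias and noise cannot cancel.} Put $z=Z^\top\xi/\|\xi\|^2$, which is $N(0,\Sigma_\perp/\|\xi\|^2)$ given $\xi$. From $v=MY^\top x$ and $\|YP\|\le C\sqrt n$ we obtain $Pv=cMP(\psi+z+O(\eta))$. Let $\sigma$ be the sign of $c$, and let $N_c=|c|M(I+|c|M)^{-1}$. Multiplying by the contraction $I-N_c$ gives
\begin{equation}\label{eq:g}
g(\sigma,N_c):=P\bigl((1+\sigma)N_c-I\bigr)\psi+\sigma PN_cz=O(\eta).
\end{equation}
For a fixed sign $\sigma$ and a fixed diagonal $0\preceq N\preceq I$, (G1) shows that
\[
\Bigl(\|P((1+\sigma)N-I)\psi\|^2+\frac{\tr(PN^2\Sigma_\perp)}{\|\xi\|^2}\Bigr)^{1/2}\le\|g(\sigma,N)\|+\frac{1+\sqrt{8L}}{\|\xi\|}
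\]
with conditional probability at least $1-2e^{-4L}$.

The scalar $c$ is random, so we need this uniformly. The matrices $N_c$ increase with $|c|$ and have traces in $[0,d]$. They therefore admit a deterministic $(nd)^{-1}$-net in nuclear norm with at most $nd^2+1$ points. Also $\|z\|^2\le d$ with high probability, by Markov's inequality. A union bound extends the last display to both signs and all $N_c$, with an extra $O(1/n)$ on the right.

If $\sigma=-1$, this and \eqref{eq:g} give $\|P\psi\|\lesssim\eta$, which contradicts $\|P^\perp\psi\|\le13\eta$. So $c>0$. On the tail we use $\|2N_c-I\|\le1$, $N_c\preceq cM$ and \eqref{eq:tail}. Replacing $\Sigma_\perp$ by $\Sigma$ changes the trace by at most one. Writing $c_i$ for $c$, we conclude that
\begin{equation}\label{eq:sat}
\|(2N_{c_i}-I)\psi_i\|^2+\tr(N_{c_i}^2\Sigma)/n\lesssim\eta^2,\qquad i\le r.
\end{equation}

\emph{Rescaling.} The entries of $2N_{c_i}-I$ are $(c_im_k-1)/(c_im_k+1)$. If $c_i<1$, they all have modulus at least $(1-c_i)/(1+c_i)$, so $c_i\ge1/2$. Replacing such a $c_i$ by $1$ decreases the first term of \eqref{eq:sat} and at most quadruples the second. We may therefore assume that all $c_i\ge1$.

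Put $a=\gamma/8$, $\bar c=\max_ic_i$, $t=a/\bar c$ and $c_i'=1+t(c_i-1)$, so that $\bc'\in\mathcal C$. Write $m_k=1/(1+y_k)$. The entries of $M_{t\ba}$ are $m_k'=1/(1+ty_k)$. Since $a\le1/2$,
\[
|c_i'm_k'-1|=\frac{a|c_i-1-y_k|}{\bar c+ay_k}\le\frac{|c_i-1-y_k|}{c_i+1+y_k},\qquad
m_k'=\frac{\bar c}{\bar c+ay_k}\le\frac1a\,\frac{\bar c}{\bar c+1+y_k}.
\]
The right sides are the absolute entries of $2N_{c_i}-I$ and of $N_{\bar c}/a$. Now \eqref{eq:sat} gives $F_n(t\ba,\bc')\lesssim\eta^2$.
\end{proof}

\subsection{The Oracle Inequality}
We may assume that $\rho$ is small. When $K$ is large, the hypothesis of Theorem~\ref{thm:main} then says that $p\rho^2/\ell$ is small if $\ell\ge1$, and that $p\rho$ is small if $\ell=0$.

With high probability the first batch gives
\begin{equation}\label{eq:s}
\Sigma_{kk}+1/d\le s_k\le4\Sigma_{kk}+1/d\qquad\text{for all }k.
\end{equation}
We condition on such a batch, so that $w$, $B$ and $\mathcal K$ are fixed. From now on $Y$ is the second batch, $\Delta=\widehat\Sigma-\Sigma$, and $\Pi=\sum_{i\le r}\psi_i\psi_i^\top$. Truncations are closed under unions and intersections, and $w$ is monotone and subadditive on them.

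By Theorem~\ref{thm:risk}(ii) at sample size $3n$, and since $F_n\le3F_{3n}$, there is a pair with
\begin{equation}\label{eq:star}
F_n(\ba^*,\bc^*)\lesssim R^*+L/n\le\rho.
\end{equation}
Let $A^*$ be the truncation on which the entries of $M_{\ba^*}$ are at least $1/2$. Outside $A^*$ we have $1-c_i^*m_k\ge7/16$. By \eqref{eq:s} and \eqref{eq:star}, $s(A^*)\lesssim nR^*+L$. Also $w(A^*)\le s(A^*)+L\min\{p,s(A^*)\}$. Hence there is $\omega$ with $\rho\le\omega\lesssim\rho$ and
\begin{equation}\label{eq:omega}
\|(I-P_{A^*})\Pi\|_F^2\le\omega,\qquad w(A^*)\le n\omega.
\end{equation}

For a $d\times d$ matrix $D$ define the seminorm
\[
\Phi(D)=\max_{S,T}\frac{\|P_SDP_T\|}{\sqrt{(w(S)+w(T))/n}},
\]
where $S,T$ range over nonempty truncations with $\min\{w(S),w(T)\}\le n$. For a real random variable $X$, let $[X]_L=(\E|X|^L)^{1/L}$.

\begin{lemma}\label{lem:phi}
Let $Y'$ be an independent copy of $Y$, and let $H$ be a fixed symmetric $n\times n$ matrix. Then
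\[
[\Phi(Y^\top HY'/n)]_L\le C\|H\|,\qquad\bigl[\Phi\bigl((Y^\top HY-\tr(H)\Sigma)/n\bigr)\bigr]_L\le C\|H\|.
\]
In particular, $\Phi(\Delta)\le C_1$ with high probability, for an absolute constant $C_1\ge1$.
\end{lemma}

\begin{proof}
Assume $\|H\|\le1$, and let $y\sim N(0,\Sigma)$. If $S$ is a nonempty initial segment of one variable, then $\|P_S\Sigma P_S\|\le\min\{1,s(S)\}$. So (G1) gives $[\|P_Sy\|]_L\le C\sqrt{w(S)}$. There are $d\le e^L$ such segments, and the maximum $\Gamma$ of $\|P_Sy\|/\sqrt{w(S)}$ over them satisfies $[\Gamma]_L\le C$. Summing over variables gives $\|P_Sy\|^2\le\Gamma^2w(S)$ for every truncation $S$.

Let $U_a$ be the set of vectors of norm at most one that are supported on a truncation of cost at most $a$. Since also $w(S)\ge L\min\{1,s(S)\}$, we obtain
\begin{equation}\label{eq:width}
\Bigl[\sup_{x\in U_a}\langle y,x\rangle\Bigr]_L\le C\sqrt a,\qquad\rad(\Sigma^{1/2}U_a)^2\le\min\{1,a/L\}.
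\end{equation}

Put $X_{ab}=\sup\{x^\top Y^\top HY'x':x\in U_a,\ x'\in U_b\}$. By (G1), (G2) and \eqref{eq:width}, its $L$th moment norm given $Y$ is at most
\[
C\bigl(\sqrt b\,\rad(YU_a)+\wid(HYU_a)\bigr).
\]
The same facts give $[\rad(YU_a)]_L\le C(\sqrt n+\sqrt a)$. For fixed $g$, the vector $Y^\top Hg$ has the law of $\|Hg\|y$. Minkowski's inequality and \eqref{eq:width} therefore give $[\wid(HYU_a)]_L\le C\sqrt{na}$. Consequently
\[
[X_{ab}]_L\le C(\sqrt{na}+\sqrt{nb}+\sqrt{ab})\le C\sqrt{n(a+b)}\qquad\text{if }\min(a,b)\le2n.
\]
Costs of nonempty truncations lie in $[1/d,\,5(L+1)d]$. Rounding them up to powers of two leaves at most $CL^2$ pairs $(a,b)$, and $(CL^2)^{1/L}$ is bounded. This proves the first inequality.

For the second, Jensen's inequality lets us replace $\tr(H)\Sigma$ by $Y'^\top HY'$. The rotation $(Y,Y')\mapsto(Y+Y',Y-Y')/\sqrt2$ shows that
\begin{equation}\label{eq:dec}
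Y^\top HY-Y'^\top HY'\ \text{ has the law of }\ Y^\top HY'+Y'^\top HY.
\end{equation}
The first inequality now applies. The last claim follows from Markov's inequality with $H=I$.
\end{proof}

We also use the curvature inequality of \citet{vu}. If $0\preceq X\preceq I$ and $\tr X\le r$, then
\begin{equation}\label{eq:curv}
\langle\Sigma,\Pi-X\rangle\ge(\lambda_r-\lambda_{r+1})\bigl(r-\langle\Pi,X\rangle\bigr)\ge\frac\gamma2\|\Pi-X\|_F^2 .
\end{equation}

\begin{lemma}\label{lem:init}
There is $\tau=\gamma^C/C_r$ such that, under the smallness conditions above, $\|(I-\Pi)\widetilde V\|_F\le\gamma/64$ with high probability.
\end{lemma}

\begin{proof}
We choose $\tau$ at the end, and the smallness conditions are understood relative to it. In particular $L/n\le\omega\le\tau^2$.

\emph{The oracle is feasible.} Let $X^*=P_{A^*}\Pi P_{A^*}$. A variable with $A_j^*\not\subset B_j$ has $w(A_j^*)>\tau n/p$. By \eqref{eq:omega} there are at most $p\omega/\tau$ such variables. If $\ell=0$ there are none, and $X^*\in\mathcal K$.

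If $\ell\ge1$, split these variables into $g\le1+p\omega/(\tau\ell)$ groups of size at most $\ell$. Let $S_a\in\mathcal A_\ell$ be the part of $A^*$ in group $a$. Put $x_a=\|P_{S_a}\Pi\|_F$, so that $\sum_ax_a^2\le r$. The matrices $P_{S_a\setminus B}\Pi P_{S_b\setminus B}$ sum to $P_{B^c}X^*P_{B^c}$ and have nuclear norms at most $x_ax_b$. The weighted sum in \eqref{eq:K} is thus at most
\[
2\Bigl(\sum_ax_a\Bigr)\Bigl(\sum_ax_a\sqrt{w(S_a)/n}\Bigr)\le2r\sqrt{g\omega}\le2r\Bigl(\omega+\frac{p\omega^2}{\tau\ell}\Bigr)^{1/2}\le\tau.
\]
So $X^*\in\mathcal K$. This is the only place where the condition on $\ell$ is used.

\emph{The noise is small on $\mathcal K$.} Let $\Xi(D)=\sup_{X\in\mathcal K}|\langle D,X\rangle|$. By Jensen's inequality and \eqref{eq:dec}, $\E\,\Xi(\Delta)\le2\E\,\Xi(D)$ with $D=Y^\top Y'/n$. For $X\in\mathcal K$ write $X_1=P_{B^c}XP_{B^c}$. Since $w(B)\le\tau n$, and by \eqref{eq:K},
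\[
|\langle D,P_BXP_B\rangle|\le r\sqrt{2\tau}\,\Phi(D),\qquad|\langle D',X_1\rangle|\le\tau\Phi(D')\ \text{ for every matrix }D'.
\]
The off-diagonal blocks of $X$ do not appear in \eqref{eq:K}, but positivity controls them. Put $H=YP_BY^\top/n$. By the Cauchy--Schwarz inequality,
\begin{align*}
\langle D,P_BXP_{B^c}\rangle^2&\le r\|P_BDP_{B^c}X^{1/2}\|_F^2=r\langle Y'^\top HY'/n,X_1\rangle\\
&\le r^2\tr(H)/n+r\tau\,\Phi\bigl((Y'^\top HY'-\tr(H)\Sigma)/n\bigr).
\end{align*}
Here $H$ is independent of $Y'$, $\E\tr H\le\tau n$, and $\E\|H\|\le C$ by (G1) and (G2). Lemma~\ref{lem:phi} bounds the expectation of the last line by $Cr^2\tau$. The other off-diagonal block is treated by exchanging $Y$ and $Y'$. Altogether $\E\,\Xi(\Delta)\le Cr\sqrt\tau$.

To pass to high probability, consider
\[
f(G)=\sup_{X\in\mathcal K}\bigl|\langle\widehat\Sigma,X\rangle^{1/2}-\langle\Sigma,X\rangle^{1/2}\bigr|.
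\]
It is $n^{-1/2}$-Lipschitz, because $\langle\widehat\Sigma,X\rangle^{1/2}=\|G\Sigma^{1/2}X^{1/2}\|_F/\sqrt n$. It satisfies $f^2\le\Xi(\Delta)\le f(f+2\sqrt r)$. By (G1), $\Xi(\Delta)\le Cr\tau^{1/4}$ with high probability.

\emph{Conclusion.} We have $\|\Pi-X^*\|_*\le2\sqrt{r\omega}$. Near-optimality of $\widehat X$ and \eqref{eq:curv} give
\[
\frac\gamma2\|\Pi-\widehat X\|_F^2\le\langle\Sigma,\Pi-X^*\rangle+2\Xi(\Delta)+\tau\le Cr\tau^{1/4}.
\]
The matrix $\widetilde V\widetilde V^\top$ is a rank-$r$ projection nearest to $\widehat X$. Hence $\|(I-\Pi)\widetilde V\|_F\le2\|\Pi-\widehat X\|_F$, and a suitable $\tau$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:iter}
Let $\beta=\gamma^2/(144C_1)$ and $\Lambda=r/\beta^2$. Suppose that $\omega$ is small, $\Phi(\Delta)\le C_1$ and $\|(I-\Pi)\widetilde V\|_F\le\gamma/64$. Then, after a choice of signs, $\sum_{i\le r}\|v_i-\psi_i\|^2\lesssim\omega$.
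\end{lemma}

\begin{proof}
For an iterate $V$ supported on its selected truncation $A$, put
\[
\delta=\|(I-\Pi)V\|,\qquad x=\sqrt{w(A)/n},\qquad u=\max\{\delta,\ x/(12\beta)\}.
\]

\emph{The first iterate.} For $U=\widetilde V$, the value of \eqref{eq:trunc} at $A^*$ is at most $(\gamma/64+\sqrt\omega)^2+\Lambda\omega\le(\gamma/32)^2$. The same bound holds at the minimizer. So $P_A\widetilde V$ has rank $r$, $x\le\beta\gamma/32$, and $\delta\le(\gamma/64+\gamma/32)/(1-\gamma/32)$. Thus $u\le\gamma/8$.

\emph{One step.} Suppose $u\le\gamma/8$, which implies $x\le1$. Let $U=\widehat\Sigma V$, and use primes for the next iterate. Comparing $A'$ in \eqref{eq:trunc} with $A'\cup A^*$ and with $A'\cap A^*$ gives
\begin{equation}\label{eq:sel}
\|P_{A^*\setminus A'}U\|_F^2\le\Lambda\omega,\qquad\Lambda x'^2\le\Lambda\omega+\|P_{A'\setminus A^*}U\|_F^2.
\end{equation}
Write $U=\Pi\Sigma V+(I-\Pi)\Sigma V+\Delta V$. Then $\|P_{A'\setminus A^*}U\|\le\sqrt\omega+\delta+C_1(x+x')$, and the second inequality in \eqref{eq:sel} yields
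\[
x'\le\sqrt\omega+\beta\bigl(\sqrt\omega+\delta+C_1x+C_1x'\bigr).
\]
As $\beta C_1\le1/4$, it follows that
\begin{equation}\label{eq:x}
x'\le2\sqrt\omega+2\beta\delta+x/3\le6\beta u+2\sqrt\omega.
\end{equation}

Next use $P_{A'}=P_{A'\cup A^*}-P_{A^*\setminus A'}$, together with \eqref{eq:omega} and the first inequality in \eqref{eq:sel}. This gives
\[
\|P_{A'}U-\Pi\Sigma V\|\le\lambda_{r+1}\delta+\zeta,\qquad\zeta=C_1(x+x')+(1+C_1+\sqrt\Lambda)\sqrt\omega.
\]
By \eqref{eq:x}, $\zeta\le\gamma^2u/8+O(\sqrt\omega)\le\gamma^2/8$. Since $\lambda_r\ge\gamma$, the $r$th singular value of $P_{A'}U$ is at least
\[
\lambda_r(1-\delta)-\lambda_{r+1}\delta-\zeta\ge\lambda_r(1-\gamma/2).
\]
In particular the next iterate is supported on $A'$. Using $\lambda_{r+1}/\lambda_r\le1-\gamma\le(1-\gamma/2)^2$, we find
\[
\delta'\le\frac{\lambda_{r+1}\delta+\zeta}{\lambda_r(1-\gamma/2)}\le(1-\gamma/2)\delta+2\zeta/\gamma.
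\]
With \eqref{eq:x}, this gives $u'\le(1-\gamma/4)u+O(\sqrt\omega)$.

\emph{Conclusion.} Since $\omega$ is small, the condition $u\le\gamma/8$ is preserved. The last iterate has $u\le1/n+O(\sqrt\omega)\lesssim\sqrt\omega$. For this iterate,
\[
\|VV^\top\widehat\Sigma VV^\top-\Pi\Sigma\Pi\|\le2C_1x+2\delta\lesssim\sqrt\omega.
\]
The Davis--Kahan inequality and A2 complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:phi}--\ref{lem:iter}, $\sum_i\|v_i-\psi_i\|^2\lesssim\rho$ with high probability. Since $\|c_iM_\ba-I\|\le1$, this and \eqref{eq:s} give, for all $\ba$ and all $\bc\in\mathcal C$,
\[
F_n(\ba,\bc)\le2\widehat F(\ba,\bc)+O(\rho),\qquad\widehat F(\ba,\bc)\le4F_n(\ba,\bc)+O(\rho).
\]
Round $(\ba^*,\bc^*)$ down to the grids of Step 4. Each $m_k$ changes by at most $1/(nd)$ and each $c_i$ by at most $n^{-1/2}$. The rounded pair therefore has $F_n\le2F_n(\ba^*,\bc^*)+O(1/n)\lesssim\rho$. Hence $F_n(\hat\ba,\hat\bc)\lesssim\rho$. The third batch is independent of $(\hat\ba,\hat\bc)$, and Theorem~\ref{thm:risk}(i) gives the result.
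\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:adapt}]
Let $t$ be the trace of the sample covariance of the first batch. Consider all powers of two $a\in[t/(2d),4t]$ and $b\in[1/n,1]$. For each pair, run the rule with gap parameter $b$ on the first three batches divided by $\sqrt a$. There are at most $CL^2$ runs, and scaling the data does not change the ReMFPCA directions for a given $\ba$.

For run $g$, let $\Pi_{gi}$ project onto its first $i$ fitted components, and put $N_g=\sum_{i\le r}\Pi_{gi}$. Let $\hat g$ maximize $\langle\widehat\Sigma,N_g\rangle$ on the fourth batch. Let $u_1,\ldots,u_r$ be the Gram--Schmidt vectors of run $\hat g$. Report the run whose components minimize $\sum_i\sin^2\angle(\hat\psi_{gi},u_i)$.

We may assume $\gamma\ge4/n$. With high probability the runs include the deterministic pair with $\lambda_1\le a<2\lambda_1$ and $\gamma/4<b\le\gamma/2$, to which Theorem~\ref{thm:main} applies. So the least loss among the runs has expectation $\lesssim\rho$.

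Let $\Pi_i$ and $N$ be the population versions of $\Pi_{gi}$ and $N_g$, and put $D_g=\sum_i\|\Pi_{gi}-\Pi_i\|_F^2$. The Gram--Schmidt map is Lipschitz near orthonormal frames and $D_g\le2r^2$, so $D_g$ is at most $C_r$ times the loss of run $g$. By \eqref{eq:curv} for each rank $i$, and the bound $\langle\Sigma,\Pi_i-\Pi_{gi}\rangle\le\lambda_1(i-\langle\Pi_i,\Pi_{gi}\rangle)$,
\[
\gamma\lambda_1D_g/2\le\langle\Sigma,N-N_g\rangle\le\lambda_1D_g/2.
\]
By Bernstein's inequality, $|\langle\widehat\Sigma-\Sigma,N-N_g\rangle|\lesssim\lambda_1\sqrt{D_gL/n}$ for all $g$ with high probability. Hence $D_{\hat g}\lesssim\min_gD_g+L/n$. Also $\sin^2\angle(u_i,\psi_i)\le D_{\hat g}$, because $u_iu_i^\top=\Pi_{\hat gi}-\Pi_{\hat g,i-1}$. The sine of the angle is a metric on lines, so the reported run has loss $\lesssim$ the least loss plus $L/n$.
\end{proof}

\subsection{The Computational Limits}
\begin{proof}[Proof of Theorem~\ref{thm:pc}]
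Fix $\delta\in(0,1/8)$, to be taken small in terms of $h$ and $\varepsilon$. Put $N=2hp$, $k=\lfloor N^{1/2-\delta}\rfloor$, $\mu=1/\log p$ and
\[
\theta_0=\frac{\mu^2}{4p^h}\Bigl(\frac{k}{4h}\Bigr)^{2h}=p^{-2h\delta+o(1)}.
\]
Let $I_0=I$ if $h\ge2$. If $h=1$, let $I_0$ project onto the penalized coordinates. The family $\mathcal F_p$ consists of the matrices $(I_0+\theta\psi\psi^\top)/2$, where $\theta_0\le\theta\le1$ and $\psi$ is a unit vector supported on the penalized coordinates of at most $k$ variables. This gives (iii), and A2 holds with gap $\theta_0/2$.

Take $c_1=1$, take $\alpha_j=0$ on the variables that support $\psi$, and let the other $\alpha_j$ tend to infinity. The first sum in \eqref{eq:F} vanishes. The limit of $\tr(M_\ba^2\Sigma)$ is at most $k$ if $h=1$, and at most $kp^{h-1}+2p$ if $h\ge2$. Theorem~\ref{thm:risk}(i) gives $\rho\le C\theta_0^{-C}L^2k/p$. This proves (i) when $\delta$ is small enough.

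For (ii) we flatten the hypergraph, then use the Gaussianization of \citet{mawu} and the random rotation of \citet{brennan}.

\emph{Flattening.} Split the vertices into $2h$ parts of size $p$. Form a $p^h\times p^h$ matrix of edge indicators. A row chooses one vertex from each of the first $h$ parts, and a column chooses one from each of the others. Identify the columns whose last vertex is $j$ with the $p^{h-1}$ penalized coordinates of variable $j$.

Under the null hypothesis the entries are independent fair bits. Under the alternative, given the clique, they equal one on a rectangle $U\times V$ and are independent fair bits elsewhere. The set $V$ meets at most $k$ variables. With probability tending to one, each part contains at least $k/(4h)$ clique vertices, and we condition on such a clique.

\emph{Gaussianization.} Let $\varphi_\mu$ be the $N(\mu,1)$ density. Replace each one by a draw from $\varphi_\mu$. Replace each zero by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$. The latter is obtained by at most $p$ rounds of rejection sampling from $\varphi_0$, with exponentially small failure probability.

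The negative part of $2\varphi_0-\varphi_\mu$ has mass at most $\Pr\{N(\mu,1)>\mu^{-1}\log2\}$, which is below every power of $1/p$. A fair bit therefore becomes $N(0,1)$ up to an error of this order in total variation. The whole matrix is within $o(1)$ in total variation of $W=\mu1_U1_V^\top+G$ under the alternative, and of $W=G$ under the null.

\emph{Rotation.} Independently draw a Haar orthogonal matrix $\Omega$, a standard normal matrix $G'$, and a variable $\chi>0$ whose square is chi-squared with $p^h$ degrees of freedom. With $a=\min\{1,\chi/(2p^{h/2})\}$, form
\[
a\,\Omega W+\sqrt{1-a^2}\,G'.
\]
Its noise part is standard normal and independent of $(\Omega,\chi)$. The vector $\chi\,\Omega1_U/\sqrt{|U|}$ is standard normal, and $\Pr(a=1)\to0$. Up to total variation $o(1)$, the rows are thus independent $N(0,I+\theta\psi\psi^\top)$. Under the null $\theta=0$. Under the alternative, for large $p$,
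\[
\psi=1_V/\sqrt{|V|},\qquad\theta=\mu^2|U||V|/(4p^h)\in[\theta_0,1].
\]
Append independent standard normal entries for the unpenalized coordinates.

\emph{The test.} Apply $I_0/\sqrt2$ to the first $3n$ rows, and compute the unit vector $\hat v$ from them. Let $T$ be the average of $\langle y,\hat v\rangle^2$ over $n$ further rows $y$. Given $\hat v$ and the clique, $T$ has the law of $(1+\theta\langle\hat v,\psi\rangle^2)\chi_n^2/n$. Reject when $T>1+n^{-1/4}$. The null rejection probability tends to zero.

Suppose (ii) fails. Then for some $\eta>0$ and infinitely many $p$, we have $\E\langle\hat v,\psi\rangle^2\ge2\eta$ on all of $\mathcal F_p$. So $\langle\hat v,\psi\rangle^2\ge\eta$ with probability at least $\eta$. Since $\delta<1/8$, we have $\theta_0n^{1/4}\to\infty$. The test then has power at least $\eta-o(1)$ along these $p$, which contradicts PC$_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ld}]
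The largest eigenvalue is $3/5$ and the gap is $1/10$. The choice of $\ba$ in the previous proof gives $R^*\le C(kb+2p+L)/n$. Also $pL/n=L/b\le C/p$, because $b\ge p^2$. Hence $\rho\le Ck/p$.

Let $\mathcal L_D$ be the orthogonal projection in $L^2(\mathbb Q)$ of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$. For $4n$ observations and a spike of strength $\theta=1/5$, the formula of \citet{bkw} states that
\[
\E_{\mathbb Q}\mathcal L_D^2=\sum_{0\le t\le D/2}\frac{2n(2n+1)\cdots(2n+t-1)}{t!}\,\theta^{2t}\,\E\langle\psi,\psi'\rangle^{2t},
\]
where $\psi'$ is an independent copy of $\psi$. This is the truncated expansion of $\E(1-\theta^2\langle\psi,\psi'\rangle^2)^{-2n}$.

Let $J$ be the number of variables shared by $\psi$ and $\psi'$. Given $J$, the variable $kb\langle\psi,\psi'\rangle$ is a sum of $Jb$ independent signs. Comparison with Gaussian moments gives
\[
\E\langle\psi,\psi'\rangle^{2t}\le2^tt!\,\E J^t/(k^2b)^t.
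\]
Fix the variables of $\psi$. Given that some specified ones, fewer than $t$ in number, are shared, each other one is shared with probability at most $k/p$. Expanding $J^t$ as a sum of products of indicators therefore gives $\E J^t\le(k^2/p+t)^t$.

For $t\le k^2/p\le n$, the $t$th term of the series is at most
\[
\Bigl(3n\cdot\theta^2\cdot2\cdot\frac{2k^2/p}{k^2b}\Bigr)^t=(12/25)^t.
\]
So $\E_{\mathbb Q}(\mathcal L_D-1)^2\le1$ for $D\le2k^2/p$. The claim follows from the identity $\E_{\mathbb P}f-\E_{\mathbb Q}f=\E_{\mathbb Q}[(\mathcal L_D-1)(f-\E_{\mathbb Q}f)]$ and the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
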